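# Existence and size of convex formulations in multiclass network equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Network equilibrium; Multiclass; Optimal tolls; Extended formulations; Semidefinite programming

## Abstract

When the value of time varies continuously, equilibria and optimal tolls can be expressed over a finite-dimensional set of total and value-weighted arc flows. This set has been asserted to be a polyhedron, but it is not. We study when it has a compact exact convex description, for densities that are positive almost everywhere on a bounded interval. If the Lorenz function of the density is semialgebraic, the set has a semidefinite formulation of polynomial size on acyclic networks of bounded treewidth, and of quasi-polynomial size on all acyclic networks. For every other piecewise analytic density, including the truncated lognormal, parallel arcs already require exponentially many convex constraints of bounded arity, even when semialgebraic convex constraints are free of charge. On parallel arcs, second-order cone formulations require exponential size for every density.

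## 1. Introduction

Users who value time differently respond differently to the same toll, so marginal cost pricing need not lead them to a flow of least total delay. Tolls that do so exist nonetheless. With finitely many value-of-time (VOT) classes, they are dual variables of a linear program (Yang and Huang [1], Fleischer et al. [2], Karakostas and Kolliopoulos [3]). A continuum of classes was treated by limiting arguments in Cole et al. [4] and in [2].

Marcotte and Zhu [5] sought to handle the continuum as directly as the finite case. They observed that the equilibrium conditions involve only the total flow and the VOT-weighted flow on each arc. These range over a finite-dimensional convex set $\bar\Omega$, which depends neither on the delays nor on the tolls. Their Lemma 3.1 asserts that $\bar\Omega$ is a polyhedron, and their method for minimum-revenue tolls starts from a linear description of it. The observation is correct, but the lemma fails for two parallel arcs.

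The purpose of this work is to determine what replaces the linear description. The answer depends on the Lorenz function $G$ of the VOT density, which we take to be positive almost everywhere on a bounded interval. Let $m$ be the number of arcs.

- If $G$ is semialgebraic, then $\bar\Omega$ has an exact semidefinite formulation of polynomial size on acyclic networks of bounded treewidth, and of size $m^{O(\log m)}$ on all acyclic networks. The exponents depend on the density and, in the first case, on the treewidth.
- If the density is piecewise analytic and $G$ is not semialgebraic, then on parallel arcs a convex formulation needs $2^m/m^{O(d)}$ constraints that involve at most $d$ linear forms each. These constraints may be of any convex type, and the bound holds even if semialgebraic convex constraints of any size are added for free.
- For every density, the same lower bound holds if only linear constraints are free. Thus the first result cannot be obtained with second-order cones.

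Finite-dimensional formulations of the equilibrium were given by Leurent [6], by Marcotte [7] and, for arbitrary distributions, by Aguirre et al. [8]. They have a variable for each path, and they order the paths by one fixed criterion. For two parallel arcs $\bar\Omega$ is planar, and a semidefinite formulation for semialgebraic $G$ follows from Scheiderer [9]. Applying his theorem to each subset of $m$ parallel arcs gives exponential size.

Known lower bounds for formulations with small cones concern polytopes of combinatorial optimization [10,11], or show that no such formulation exists [12,13]. To our knowledge, none allows an unrestricted semialgebraic part. Ours holds for a set over which linear optimization amounts to computing the lower envelope of $m$ lines.

Section 2 introduces $\bar\Omega$ and describes it by inequalities on series-parallel networks. Section 3 constructs the semidefinite formulations, and Section 4 proves the lower bounds. Section 5 returns to minimum-revenue tolls.

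## 2. The multiclass problem and its moment set

Consider a network with $n$ nodes, none of them isolated, $m$ arcs and fixed origin–destination demands. Let $\Omega_x$ be the polytope of feasible arc flows. As in [5], the VOT $\alpha$ has a probability density $h$ that is positive almost everywhere on $[0,\alpha_{\max}]$.

We index users by their rank $\tau\in[0,1]$ in the VOT distribution. The *Lorenz function* $G(\tau)$ is the integral of the quantile function over $[0,\tau]$. It is continuously differentiable and strictly convex, and $G'(\tau)$ is the VOT of user $\tau$. The *moment set* is

$$\bar\Omega=\Big\{(X,\bar X)=\Big(\int_0^1x(\tau)\,d\tau,\ \int_0^1G'(\tau)x(\tau)\,d\tau\Big):\ x:[0,1]\to\Omega_x\text{ measurable}\Big\}.$$

Given a positive delay function $F$ and tolls $T$, a user with VOT $\alpha$ perceives the arc costs $\alpha F(X)+T$. An assignment with moments $(X,\bar X)$ is therefore an equilibrium if and only if

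$$\langle F(X),\bar Y-\bar X\rangle+\langle T,Y-X\rangle\ge0\qquad\forall (Y,\bar Y)\in\bar\Omega.\tag{1}$$

For measurable $u:[0,1]\to[0,1]$, put $\xi=\int u$ and $\eta=\int G'u$. For every $t\in[0,1]$,

$$\eta-G(t)-G'(t)(\xi-t)=\int_0^t(1-u)\,(G'(t)-G')\,d\tau+\int_t^1u\,(G'-G'(t))\,d\tau\ \ge 0.\tag{2}$$

Hence $\eta\ge G(\xi)$, with equality when $u$ is the indicator of $[0,\xi]$. On two parallel arcs with unit demand, the projection of $\bar\Omega$ on $(X_1,\bar X_1)$ thus has the graph of $G$ as its lower boundary, so $\bar\Omega$ is not a polyhedron. The argument in [5] overlooks that the VOT at which users switch paths can vary continuously.

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities, and a function is semialgebraic if its graph is. We use the standard properties of such sets [14]. The conjugate of $G$ is

$$\Psi(s)=\max_{0\le\tau\le1}\,(s\tau-G(\tau))=\int(s-\alpha)_+h(\alpha)\,d\alpha .$$

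So $G$ is semialgebraic on an interval exactly when $\Psi$, a second antiderivative of $h$, is semialgebraic on the corresponding interval. This holds for piecewise polynomial densities and for rational powers of $\alpha$. It fails for truncated lognormal, normal and exponential densities.

A *semidefinite formulation of size $R$* expresses a set as an affine image of $\{y:\Lambda(y)\succeq0\}$, where $\Lambda$ is an affine symmetric matrix function of order $R$ and $y$ ranges over an affine space. A *formulation of arity $d$* expresses it as an affine image of

$$Q=\{y\in Q_0:\ \Lambda_r(y)\in C_r,\ r=1,\dots,N\}.\tag{3}$$

Here the *core* $Q_0$ is any convex semialgebraic set, the maps $\Lambda_r$ are affine, and the $C_r\subseteq\mathbb R^d$ are arbitrary convex sets. Only the $N$ *side constraints* are counted. For instance, $C_r$ may be an exponential cone or the epigraph of $G$.

We first describe $\bar\Omega$ on two-terminal series-parallel networks. Call a set $S$ of arcs an *antichain* if no path contains two of them, and write $X(S)=\sum_{a\in S}X_a$. By induction on the network, every antichain $S$ has a *completion*: a disjoint set $S'$ such that $S\cup S'$ meets every origin–destination path exactly once. For parallel arcs, the inequalities below are majorization conditions of the kind familiar from scheduling [15].

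**Lemma 2.1.** *On a series-parallel network with unit demand, $(X,\bar X)\in\bar\Omega$ if and only if $X$ and $\bar X$ are nonnegative flows of values $1$ and $G(1)$, and $\bar X(S)\ge G(X(S))$ for every antichain $S$.*

**Proof.** Necessity follows from (2) with $u=\sum_{a\in S}x_a$.

For sufficiency, write $\Psi_\nu(s)=\int(s-\alpha)_+d\nu$ for a measure $\nu$ on $[0,\alpha_{\max}]$. We use Strassen's theorem [16]: if $\nu$ and $\nu'$ have equal mass and first moment and $\Psi_\nu\le\Psi_{\nu'}$, then a mean-preserving Markov kernel carries $\nu$ to $\nu'$. Applied to every arc of a measure-valued flow of value $\nu$, this kernel gives a flow of value $\nu'$ with the same arc masses and first moments.

The inequality for a completion of $\{a\}$ gives $\bar X_a\le G(1)-G(1-X_a)\le\alpha_{\max}X_a$. For each subnetwork $H$ of the decomposition, we construct a measure-valued flow with arc masses $X_a$ and first moments $\bar X_a$ whose value $\nu_H$ satisfies

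$$\Psi_{\nu_H}(s)=\max\{sX(S)-\bar X(S):\ S\text{ an antichain of }H\}.$$

For a single arc, place the mass $X_a$, if positive, at $\bar X_a/X_a$. For a parallel composition, add the two values. In a series composition, the two values $\nu_1,\nu_2$ have equal mass and first moment. The function $\max(\Psi_{\nu_1},\Psi_{\nu_2})$ is convex and agrees with both outside $[0,\alpha_{\max}]$. It thus equals $\Psi_\nu$ for a measure $\nu$ with that mass and moment, and we transform both flows into flows of value $\nu$.

For the whole network, the hypothesis gives $\Psi_{\nu_H}\le\Psi$. A last transformation yields a flow of value $h\,d\alpha$. Its densities with respect to $h\,d\alpha$ form the required assignment. □

On these networks, a polyhedral core and $2^m$ side constraints of arity two therefore always suffice.

## 3. A semidefinite formulation of the moment set

We will prove all the inequalities of Lemma 2.1 by sums of squares that have bounded degree in the incidence vector of $S$, and that involve only finitely many functions of $t$. The second requirement is the difficult one: the right-hand side of (2) does not meet it, because $t$ occurs in the limits of integration.

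Let $Z\subseteq\{0,1\}^M$. A *profile* is a function $u(\tau)=u(\tau,z)$, with $z\in Z$, such that both $u$ and $1-u$ are linear combinations of the coordinates $z_i$ with nonnegative, bounded, measurable coefficients depending on $\tau$.

For an integer $k$ and a finite-dimensional space $\mathcal F$ of functions of $t$, let $\Sigma(k,\mathcal F)$ consist of the functions of $(z,t)$ that are sums of squares of polynomials in $z$ of degree at most $k$ with coefficients in $\mathcal F$. This is a closed convex cone in a finite-dimensional space, since pointwise bounded sums of squares have bounded Gram matrices in any fixed basis.

An expression in $u$ and $t$ is *certified* if it lies in $\Sigma(k,\mathcal F)$ for some $k$ and $\mathcal F$ that do not depend on $M$, $Z$, $u$ or any variable of integration. A fixed finite set of values of $t$ may be disregarded. Since $z_i=z_i^2$, both $u(\tau)$ and $1-u(\tau)$ are certified. So are nonnegative constants, any fixed nonnegative function of $t$, and sums, products and integrals of certified expressions.

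For a function $K(\tau,t)$ on $[0,\lambda]^2$ that is absolutely continuous in $\tau$, set

$$\hat K=K(0,t)+\int_0^\lambda u(\tau)\,\partial_\tau K(\tau,t)\,d\tau .$$

We call $K$ *tame* if $\hat K$ is certified. A function $g$ of one variable is tame if

$$D_g(\tau,t)=g(\tau)-g(t)-g'(t)(\tau-t)$$

is tame. Other intervals are handled by translation. Since $\hat D_G$ is the left-hand side of (2), our goal is to show that $G$ is tame.

**Lemma 3.1.** *Let $\phi:[0,\lambda']\to[0,\lambda]$ be continuous, strictly increasing and semialgebraic, with $\phi(0)=0$.*

(a) *If $K$ is tame, so is $K(\phi(\tau),\phi(t))$.*

(b) *If $g$ and $\phi$ are tame and $g$ is increasing, then $g\circ\phi$ is tame.*

(c) *If $g$ is tame on $[0,\lambda]$, so is $g(\lambda-\tau)$.*

(d) *If $G$ is tame on each interval of a finite subdivision of $[0,1]$, then it is tame.*

**Proof.** For (a), use the profile $u\circ\phi^{-1}$, extended by zero. Then (b) follows from

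$$D_{g\circ\phi}(\tau,t)=D_g(\phi(\tau),\phi(t))+g'(\phi(t))\,D_\phi(\tau,t).\tag{4}$$

For (c), use the profile $1-u(\lambda-\tau)$.

For (d), let $t$ lie in the piece $[a,b]$. By (2), $\hat D_G$ is the corresponding expression for that piece plus

$$\int_0^a(1-u)(G'(t)-G')\,d\tau+\int_b^1u\,(G'-G'(t))\,d\tau.$$

Insert $G'(a)$ in the first difference and $G'(b)$ in the second. Each difference becomes a nonnegative function of $t$ plus a nonnegative function of $\tau$, so both integrals are certified. Multiply by the indicator of $t\in(a,b)$ and sum over the pieces. □

The next lemma handles the basic singularities. It uses Marshall's theorem [17]: a polynomial in $(w,y)$ that is nonnegative on $\mathbb R\times[0,1]$ equals $\sigma_0+y(1-y)\sigma_1$, where $\sigma_0$ and $\sigma_1$ are sums of squares of polynomials.

**Lemma 3.2.** *For every rational $\rho\ge1$, the function $\tau^\rho$ is tame on $[0,1]$.*

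**Proof.** The case $\rho=1$ is trivial. By Lemma 3.1(b), tame exponents are closed under multiplication. Every rational $\rho>1$ is a product of numbers $\rho_c=c/(c-1)$ with integers $c\ge2$.

If $c\equiv2\pmod4$, write $\rho_c=\rho_{2c-1}\rho_{2c}$. If $c\equiv1\pmod 4$, write $\rho_c=\rho_{3c}\rho_{c'}$, where $c'-1=3(c-1)/2$ is even and has one factor $2$ fewer than $c-1$. By induction, it suffices to treat $c\equiv0$ or $3\pmod4$. Then $\ell=\lceil c/2\rceil$ is even. Put

$$b=c-1,\qquad e=c-\ell,\qquad \iota=\ell-e\in\{0,1\}.$$

Let $K=b\tau^c-ct\tau^b+t^c$. For $g=\tau^{c/b}$ we have $K(\tau^{1/b},t^{1/b})=bD_g$, so it suffices to show that $K$ is tame.

For $0<\beta\le1$ define

$$L_j(\beta)=\int_0^\beta u\,d(\tau^j)=\beta^j(1-y_j),\qquad y_j=\int_0^1(1-u(\beta\tau))\,d(\tau^j),$$

$$W(\beta,s)=2s^\ell L_e(\beta)-s^\iota L_e(\beta)^2-csL_b(\beta)+bL_c(\beta).$$

Then $\hat K=t^\iota(t^e-L_e(1))^2+W(1,t)$, and the first term is certified.

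Set $s(\beta)=t-\int_\beta^1u$, $w=s(\beta)/\beta$ and $y=y_e$. Since $W(0,\cdot)=0$, differentiating $W(\beta,s(\beta))$ gives

$$W(1,t)=\int_0^1u(\beta)\,\beta^b\,U\,d\beta,$$

$$U=2ew^\ell-2ew^\iota(1-y)-bc(w-1)+2\ell(1-y)w^{\ell-1}-\iota(1-y)^2-c(1-y_b).$$

It remains to certify $U$. Write $p_j=w^j-1-j(w-1)$. Using $bc=2e(2\ell-1)$ and $\ell(\ell-1)-e\iota=e(\ell-1)$, we obtain

$$U=\big[cy_b-(b+\iota)y^2\big]+R(w,y),$$

$$R(w,y)=2ep_\ell+2\ell(1-y)p_{\ell-1}-2e(\ell-1)y(w-1)+by^2.$$

The following two expressions are certified:

$$y_{2e}-y^2=2\iint_{\tau<\tau'}u(\beta\tau)\,(1-u(\beta\tau'))\,d(\tau^e)\,d(\tau'^e),$$

$$cy_b-by_c=bc\int_0^1(1-u(\beta\tau))\,\tau^{b-1}(1-\tau)\,d\tau .$$

The bracket in $U$ is $c$ times the first if $\iota=1$. It is $b$ times the first plus the second if $\iota=0$.

We next check that $R\ge0$ on $\mathbb R\times[0,1]$. For $w\ge1$, we have $p_{\ell-1}\ge0$ and $2p_\ell\ge\ell(\ell-1)(w-1)^2$. Therefore

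$$R\ge e\ell(\ell-1)(w-1)^2-2e(\ell-1)y(w-1)+by^2\ge0,$$

because $e(\ell-1)\le b\ell$.

For $w\le1$, the last two terms of $R$ are nonnegative. The first two are affine in $y$, so it suffices that $p_\ell\ge0$ and $ep_\ell+\ell p_{\ell-1}\ge0$. The former holds because $\ell$ is even. The latter is clear for $w\ge0$. For $w<0$, since $e\ge\ell-1\ge1$, the arithmetic–geometric mean inequality gives

$$ep_\ell+\ell p_{\ell-1}\ge(\ell-1)|w|^\ell-\ell|w|^{\ell-1}+1\ge0.$$

Now $w$ and $y$ are affine in $(z,t)$, and $y$ and $1-y$ are certified. Marshall's theorem thus certifies $R(w,y)$. □

At smooth points we combine an augmented Lagrangian with integration of the Hessian, in the spirit of Helton and Nie [18].

**Lemma 3.3.** *If $g$ is analytic and algebraic near $0$, and $g''(0)>0$, then $g$ is tame on some interval $[0,\lambda]$.*

**Proof.** We first desingularize the equation of $g$ in a standard way. Let $P(\tau,g(\tau))=0$ with $P$ irreducible, and let $\nu$ be the order at $0$ of $\partial_2P(\tau,g(\tau))$. Write $g=g_0+\tau^{\nu+1}y(\tau)$, with $g_0$ a polynomial, $y$ analytic and $y(0)=0$. Taylor expansion about $Y=y(\tau)$ shows that

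$$E(\tau,Y)=\tau^{-2\nu-1}P(\tau,g_0+\tau^{\nu+1}Y)$$

is a polynomial with $\partial_2E(0,0)\ne0$. With $\zeta(\tau)=(\tau,y(\tau))$, we have $E\circ\zeta=0$ and $g=\Pi\circ\zeta$ for a polynomial $\Pi$.

For small $t$, define a polynomial in $\delta\in\mathbb R^2$ by

$$f_t(\delta)=\big(\Pi-\mu(t)E+\kappa E^2\big)(\zeta(t)+\delta)-g(t)-g'(t)\delta_1,\qquad\mu(t)=\frac{\partial_2\Pi}{\partial_2E}(\zeta(t)).$$

Then $f_t(\zeta(\tau)-\zeta(t))=D_g(\tau,t)$. Together with the choice of $\mu$, this gives $f_t(0)=0$ and $\nabla f_t(0)=0$. The Hessian $H=\nabla^2f_0(0)$ satisfies $\zeta'(0)^\top H\zeta'(0)=g''(0)>0$. Since $\zeta'(0)$ spans the kernel of $\nabla E(0)$, we can fix $\kappa$ so large that $H$ is positive definite.

Put $v(\beta)=\int_0^\beta u\zeta'$. Integrating the derivative of $f_t(v(\beta)-\zeta(t))$, and using $\zeta(\beta)-v(\beta)=\int_0^\beta(1-u)\zeta'$, we obtain

$$\hat D_g=f_t(v(\lambda)-\zeta(t))+\iint_{\tau<\beta}(1-u(\tau))\,u(\beta)\ \zeta'(\tau)^\top H_\beta\,\zeta'(\beta)\,d\tau\,d\beta,\tag{5}$$

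where

$$H_\beta=\int_0^1\nabla^2f_t\big(\theta\zeta(\beta)+(1-\theta)v(\beta)-\zeta(t)\big)\,d\theta.$$

Call an expression $a$ *$\varepsilon$-small* if $\varepsilon+a$ and $\varepsilon-a$ are certified. Such bounds add under sums. They multiply under products, because

$$2(\varepsilon\varepsilon'\pm aa')=(\varepsilon+a)(\varepsilon'\pm a')+(\varepsilon-a)(\varepsilon'\mp a').$$

The coordinates of $v(\beta)$, $\zeta(\beta)$, $\zeta(t)$ and $\zeta'(\beta)-\zeta'(0)$ are $O(\lambda)$-small, and so are the coefficients of $f_t-f_0$. Hence $\zeta'(\tau)^\top H_\beta\zeta'(\beta)-g''(0)$ is $O(\lambda)$-small. The integral in (5) is therefore certified for small $\lambda$.

With $\delta=v(\lambda)-\zeta(t)$, the other term of (5) is $\frac12\delta^\top H\delta+\sum a_{ij}\delta_i\delta_j$, where each $a_{ij}$ is $O(\lambda)$-small. It is certified for small $\lambda$, because $H$ is positive definite and

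$$2\varepsilon(\delta_i^2+\delta_j^2)+4a\delta_i\delta_j=(\varepsilon+a)(\delta_i+\delta_j)^2+(\varepsilon-a)(\delta_i-\delta_j)^2.\qquad\square$$

**Lemma 3.4.** *If $G$ is semialgebraic, then it is tame.*

**Proof.** It suffices to prove tameness on all sufficiently short intervals that start or end at any given point. Indeed, compactness then gives a finite subdivision to which Lemma 3.1(d) applies. By Lemma 3.1(a) and (c), we need only find one tame interval starting at the point. After translation and subtraction of an affine function, we have a convergent algebraic Puiseux series

$$g(\tau)=\sum_{j\ge j_0}g_j\tau^{j/b},\qquad j_0>b,\quad g_{j_0}>0.$$

We first construct tame functions with a negative second coefficient. Given $\kappa>0$ and an integer $j>b$, define $v(\tau)\ge0$ by $\tau=v+\kappa v^{1+1/b}$, and let

$$H_{j,\kappa}=v^{j/b}=\tau^{j/b}-\frac{\kappa j}{b}\,\tau^{(j+1)/b}+\cdots.$$

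This is again a convergent algebraic series in $\tau^{1/b}$. It is a rational power, with exponent at least one, of each of $v_1=v$ and $v_2=v^{1+1/b}$. By (4) and Lemmas 3.1(a) and 3.2,

$$D_{H_{j,\kappa}}=K_i+\pi_i(t)D_{v_i}\qquad(i=1,2),$$

with $K_i$ tame and $\pi_i(t)>0$ for $t>0$. Since $D_{v_1}+\kappa D_{v_2}=0$,

$$\Big(\frac1{\pi_1}+\frac\kappa{\pi_2}\Big)D_{H_{j,\kappa}}=\frac{K_1}{\pi_1}+\frac{\kappa K_2}{\pi_2}.$$

Thus $H_{j,\kappa}$ is tame near $0$.

For $j=j_0,\dots,j_0+2b-2$ in turn, subtract from $g$ a multiple of $H_{j,\kappa}$, the multiplier being half the current coefficient of $\tau^{j/b}$. At each step, choose $\kappa$ so large that the next coefficient becomes positive. The remainder then has $2b$ consecutive positive coefficients, starting with that of $\tau^{j_0/b}$. Grouping exponents modulo one, we write it as

$$\sum_{j=j_0}^{j_0+b-1}\tau^{j/b}N_j(\tau),\qquad N_j(0)>0,\quad N_j'(0)>0.$$

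Each $N_j$ is analytic. It is also algebraic, since each summand is a linear combination of the conjugates obtained by multiplying $\tau^{1/b}$ by $b$th roots of unity.

The $j$th summand equals $\phi_j^{j/b}$, where $\phi_j=\tau N_j^{b/j}$ satisfies $\phi_j'(0)>0$ and $\phi_j''(0)>0$. It is tame near $0$ by Lemmas 3.3, 3.2 and 3.1(b). Hence $g$ is a sum of tame functions. □

**Theorem 3.1.** *Assume that $G$ is semialgebraic and the network is acyclic. Then $\bar\Omega$ has a semidefinite formulation of size $m^{O(\log m)}$. On networks of bounded treewidth, it has one of size $m^{O(1)}$. The implied constants depend only on $h$ and, in the second case, on the treewidth.*

**Proof.** First let the network be series-parallel, with unit demand. Let $Z\subseteq\{0,1\}^{2m}$ consist of the incidence vectors of the pairs $(S,S')$, where $S'$ completes the antichain $S$. For any assignment $x$, the function $u=\sum_{a\in S}x_a$ is a profile, since $1-u=\sum_{a\in S'}x_a$. By Lemma 3.4, every $(X,\bar X)\in\bar\Omega$ satisfies

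$$\bar X(S)-G(t)-G'(t)(X(S)-t)\in\Sigma(k,\mathcal F),\tag{6}$$

where $k$ and $\mathcal F$ depend only on $G$. Conversely, if $X$ is a unit flow, (6) implies $\bar X(S)\ge G(X(S))$ on letting $t$ tend to $X(S)$. By Lemma 2.1, condition (6) and the flow constraints define $\bar\Omega$.

Condition (6) asks for a positive semidefinite Gram matrix of order at most $(2m+1)^k\dim\mathcal F$ that satisfies linear equations together with $(X,\bar X)$. This is a formulation of polynomial size.

In general, $\bar\Omega$ is a Minkowski sum over at most $n^2$ origin–destination pairs, so we may consider one pair. A *cover* is a series-parallel network, with arcs labelled by original arcs or left blank, whose paths spell only origin–destination walks and spell every simple such path. In an acyclic network all walks are simple. Summing the coordinates with equal labels therefore maps the moment set of a cover onto $\bar\Omega$.

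It remains to find small covers, which we do by the usual divide-and-conquer expansions. The walks from $i$ to $j$ with at most $2\ell$ arcs are obtained by composing in parallel, over all midpoints, two networks for at most $\ell$ arcs placed in series. This gives a cover with at most $(m+1)(2n)^{\lceil\log_2n\rceil}$ arcs.

For treewidth $w$, consider the paths between two nodes whose interior lies in a set $U$. Some set of at most $w+1$ nodes separates $U$ into components $U_i$ of size at most $|U|/2$. Compose in parallel over the sequences of separator nodes that a path may visit. Each segment between successive visits is a single arc or has its interior in one $U_i$. The cover sizes thus satisfy $\gamma(U)\le C_w(m+\sum_i\gamma(U_i))$. The recursion has depth $O(\log n)$, so its solution is polynomial. □

**Note:** If the network has cycles, the same proof and size bounds apply to a moment set in which certain walks are admitted as routes, in addition to all simple paths. This suffices for nonnegative tolls.

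**Note:** For the uniform density on $[0,1]$ and a series-parallel network with unit demand, the formulation can be made very simple. Let $\sigma$ be the incidence vector of the arcs that leave the origin. Then $\bar\Omega$ consists of the pairs $((A+A^\top)\sigma,\,A\sigma)$, where every row and column of the $m\times m$ matrix $A$ is a nonnegative flow, and

$$\sigma^\top A\sigma=\tfrac12,\qquad A+A^\top\succeq0.$$

For necessity, take $A=\iint_{\tau<\beta}x(\beta)x(\tau)^\top d\tau\,d\beta$, so that $A+A^\top=XX^\top$. For sufficiency, let $\chi$ be the incidence vector of an antichain $S$. Then $\bar X(S)\ge\chi^\top A\chi\ge\frac12X(S)^2$, the last step by Cauchy–Schwarz, and Lemma 2.1 applies.

## 4. Exponential lower bounds

We now show that, unless there are exponentially many side constraints, the core alone must reproduce a piece of the graph of $G$. The starting point is the factorization of slacks [19], followed by a triangular-submatrix argument. The main step relies on the next lemma, which says that a vector of small dimension can single out only a few of many widely separated scales.

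**Lemma 4.1.** *Let $V$ be a finite-dimensional normed space of real sequences, in which every nonzero element has finitely many zeros. Let $\mathcal L$ be a finite family of linear maps $\mathbb R^e\to V$. There are an infinite index set and positive numbers $\varepsilon_i$ such that, for every $p\in\mathbb R^e$, at most $e-1$ indices $i$ in that set satisfy*

$$|(Lp)(i)|<\varepsilon_i\|Lp\|\quad\text{for some }L\in\mathcal L.\tag{7}$$

We call such indices *exceptional* for $p$.

**Proof.** After passing to a subsequence, $V$ has a basis $\phi_1,\dots,\phi_k$ without zeros such that $\phi_{j'}(i)/\phi_j(i)\to0$ for $j<j'$. To obtain it, pass to a subsequence on which the normalized evaluation functionals converge, choose $\phi_1$ outside the kernel of their limit, and repeat within that kernel. By equivalence of norms, we may use the maximum norm in this basis. Set $\varepsilon_i=\frac12\min_j|\phi_j(i)|$.

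Write $Lp=\sum_ja_{L,j}(p)\phi_j$. The nonzero values among the $|a_{L,j}(p)|$ have logarithms within a constant, independent of $p$, of at most $e$ numbers, which we call *levels*. To see this, sort the linear forms $a_{L,j}$ by increasing absolute value at $p$, and keep those independent of their predecessors. At most $e$ are kept. Every other form is a combination of earlier kept forms, with coefficients bounded independently of $p$ because the family is finite. Its absolute value is thus within a constant factor of that of the last form kept before it.

If (7) holds, the sum $\sum_ja_{L,j}(p)\phi_j(i)$ is less than half its largest term in absolute value. Hence two nonzero terms are within a factor $2k$ of each other. Let $a_i$ and $b_i$ be the least and greatest values of $\log|\phi_j(i)/\phi_{j'}(i)|$ over $j<j'$. Then two levels differ by an amount in $[a_i-C,\,b_i+C]$, where $C$ does not depend on $p$ or $i$.

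Since $a_i\to\infty$, we can thin the index set so that $a_i>C$ and $a_i-C>e(b_{i'}+C)$ whenever $i'<i$. For each exceptional index, join its two levels by an edge. There is no loop. There is no cycle either, since its longest edge would be longer than all the others together. So there are at most $e-1$ edges. □

**Theorem 4.1.** *Consider $m=\bar m+2\ge3$ parallel arcs with unit demand, and a formulation (3) of $\bar\Omega$ of arity $d$ such that*

$$N\,(d+1)\sum_{j\le d}\binom{\bar m}{j}<2^{\bar m}.\tag{8}$$

*Then every open interval in $(0,1)$ contains an open subinterval on which $G$ is semialgebraic. Moreover, the core is not a polyhedron.*

**Proof.** *Step 1: decomposing the valid inequalities.* Number the arcs $0,1,\dots,\bar m+1$. For $B\subseteq\{1,\dots,\bar m\}$ and $t\in[0,1]$, let $S=B\cup\{0\}$ and

$$g_{B,t}=\bar X(S)-G(t)-G'(t)(X(S)-t).$$

We regard this as an affine function of $y$. By (2), it lies between $0$ and $\alpha_{\max}$ on $Q$.

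Restrict the core and all side constraints to the affine hull of $Q$. The restricted sets have a common interior point. The formula for the support function of an intersection [20, Corollary 16.4.1] then gives affine functions with

$$g_{B,t}=g^0_{B,t}+\sum_{r=1}^Ng^r_{B,t},$$

where $g^0_{B,t}$ is nonnegative on the restricted core, and $g^r_{B,t}$ is nonnegative wherever the $r$th constraint holds. Being bounded below there, $g^r_{B,t}$ is constant along lines on which $\Lambda_r$ is constant. Thus

$$g^r_{B,t}(y)=\langle p_r(y),q_r(B,t)\rangle,\qquad p_r(y)=(1,\Lambda_r(y))\in\mathbb R^{d+1}.\tag{9}$$

No regularity in $t$ is assumed.

*Step 2: choosing scales.* Let $V$ be the finite-dimensional space of functions of $t$ spanned by the constant $1$, the coordinates of all $q_r(B,\cdot)$, and all $g^0_{B,\cdot}(y)$. Within the given interval, choose an open interval $I$ and a dense subset $\Theta\subseteq I$ that minimize the dimension of $V$ restricted to $\Theta$. From now on, all functions are restricted to $\Theta$. By minimality, the zero set of each nonzero $f\in V$ is nowhere dense.

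Fix $\xi\in I$ and let $k=\dim V$. Avoiding finitely many nowhere dense sets at each step, choose $t_1>t_2>\cdots$ in $\Theta$, tending to $\xi$, such that any $k$ of the evaluations at these points are linearly independent. A nonzero element of $V$ then has fewer than $k$ zeros along the sequence. We use the norm $\|f\|=\max_{i\le k}|f(t_i)|$, and apply Lemma 4.1 to the maps $p\mapsto\langle p,q_r(B,\cdot)\rangle$, with $e=d+1$.

Given $\rho>0$, choose indices $i_1<\dots<i_{\bar m+1}$ from the resulting index set so that the points $\theta_j=t_{i_j}$ satisfy

$$\alpha_{\max}(\theta_{j+1}-\xi)\le\rho\,\varepsilon_{i_j},\qquad j=1,\dots,\bar m.$$

*Step 3: a family of assignments.* For each $B$, send the users in $[0,\xi]$ along arc $0$. For each $j\in\{1,\dots,\bar m\}\setminus B$, send those in $(\theta_{j+1},\theta_j]$ along arc $j$. Send all others along arc $\bar m+1$. Let $y^B\in Q$ represent the resulting moments, and put

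$$f^r_{B',B}(t)=g^r_{B,t}(y^{B'}).$$

These functions lie between $0$ and $\alpha_{\max}$. At $y^B$ we have $(X(S),\bar X(S))=(\xi,G(\xi))$ for $S=B\cup\{0\}$.

Suppose that $B\not\subseteq B'$, and let $j=\min(B\setminus B')$. In the assignment for $B'$, the users of $B\cup\{0\}$ are those of $[0,\theta_j]$, except for a subset of $(\xi,\theta_{j+1}]$. By (2),

$$0\le f^r_{B',B}(\theta_j)\le\rho\,\varepsilon_{i_j}.\tag{10}$$

*Step 4: counting.* Let $\gamma=\min_B\max_{r\ge1}\|f^r_{B,B}\|$, with $\gamma=0$ if $N=0$. We show that $\gamma\to0$ as $\rho\to0$.

Label each $B$ by an index $r$ attaining the maximum, together with

$$J=\{j\in\{1,\dots,\bar m\}\setminus B:\ i_j\text{ is exceptional for }p_r(y^B)\}.$$

We have $|J|\le d$. By (8), some $d+2$ distinct sets $B_1,\dots,B_{d+2}$ share a label $(r,J)$. Order them by nondecreasing size.

For $a<b$, the index $j=\min(B_b\setminus B_a)$ exists. It lies in $B_b$, so it is not in $J$. Since $j\notin B_a$, this means that $i_j$ is not exceptional for $p_r(y^{B_a})$. Then (10) gives $\|f^r_{B_a,B_b}\|\le\rho$.

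For each $b$, choose $s_b\in\{t_1,\dots,t_k\}$ at which $f^r_{B_b,B_b}$ attains its norm. The matrix $\big(f^r_{B_a,B_b}(s_b)\big)_{a,b}$ has order $d+2$, and its rank is at most $d+1$ by (9). Its entries lie in $[0,\alpha_{\max}]$. Those on the diagonal are at least $\gamma$, and those above it are at most $\rho$. Expanding its vanishing determinant yields

$$\gamma^{d+2}\le(d+2)!\,\alpha_{\max}^{d+1}\,\rho .$$

*Step 5: the core describes $G$.* Let $\mathcal E_B\subseteq V$ be the closure of the image of the restricted core under the affine map $y\mapsto g^0_{B,\cdot}(y)$. This set is semialgebraic, does not depend on $\xi$, and consists of nonnegative functions. Hence

$$\Gamma=\Big\{(\xi,\eta):\ \big(t\mapsto\eta-G(t)-G'(t)(\xi-t)\big)\in\bigcup_B\mathcal E_B\Big\}$$

is semialgebraic.

Fix $\xi\in I$. Along some sequence $\rho\to0$, a single $B$ attains the minimum that defines $\gamma$. For that $B$, all $f^r_{B,B}$ with $r\ge1$ tend to zero. So $g^0_{B,\cdot}(y^B)$ tends to the function $G(\xi)-G(t)-G'(t)(\xi-t)$, and $(\xi,G(\xi))\in\Gamma$. Conversely, if $(\xi,\eta)\in\Gamma$, letting $t\to\xi$ in $\Theta$ gives $\eta\ge G(\xi)$. Therefore

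$$G(\xi)=\min\{\eta:(\xi,\eta)\in\Gamma\}\qquad(\xi\in I),$$

and $G$ is semialgebraic on $I$.

If the core were a polyhedron, $\Gamma$ would be a finite union of polyhedra. Then $G$ would be piecewise affine on $I$, contrary to strict convexity. □

**Theorem 4.2.** *Assume that $h$ is analytic outside a finite set. Exactly one of the following holds.*

(i) *$G$ is semialgebraic. Then $\bar\Omega$ has semidefinite formulations of polynomial size on acyclic networks of bounded treewidth, and of size $m^{O(\log m)}$ on all acyclic networks.*

(ii) *$G$ is not semialgebraic. Then, for $m\ge3$ parallel arcs and every $d$, each formulation of $\bar\Omega$ of arity $d$ has at least $2^{m-2}/((d+1)m^d)$ side constraints, whatever its core.*

**Proof.** Case (i) is Theorem 3.1. A formulation with fewer side constraints than stated in (ii) satisfies (8). By Theorem 4.1, each interval of analyticity of $h$ then contains a subinterval on which $\Psi$ satisfies a nonzero polynomial equation. By analytic continuation, the equation holds on the whole interval, so $\Psi$ is semialgebraic there. As there are finitely many such intervals, $\Psi$ and $G$ are semialgebraic. □

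For fixed $d\ge2$, Lemma 2.1 shows that the bound in (ii) is tight up to a polynomial factor. Similar-looking densities can fall on opposite sides: $h\propto(1+\alpha)^{-3}$ is in case (i), whereas $h\propto(1+\alpha)^{-2}$ is in case (ii).

**Note:** The last assertion of Theorem 4.1 needs no analyticity. A second-order cone of dimension $k$ can be represented by at most $k$ cones of dimension three. Hence, for every $h$, the cones in any second-order cone formulation for $m\ge3$ parallel arcs have total dimension at least $2^{m-4}/m^3$, however many linear constraints are used. For the uniform density, by contrast, one matrix inequality of order $m$ and $O(m^2)$ linear constraints suffice.

## 5. Minimum-revenue tolls

We return to the problem for which [5] required a description of $\bar\Omega$. Let $X^*$ be a given total flow, for instance a system optimum. A toll vector *induces* $X^*$ if some equilibrium has that total flow.

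**Corollary 5.1.** *Assume that $G$ is semialgebraic. In any network, minimizing the revenue $\langle T,X^*\rangle$ over the nonnegative tolls that induce $X^*$ is equivalent to a semidefinite program whose size obeys the bounds of Theorem 3.1.*

**Proof.** Write the formulation of Theorem 3.1 as $(X(y),\bar X(y))$ with $\Lambda(y)\succeq0$. If the network has cycles, use the version that admits walks. This does not alter the equilibria, since almost all users face positive arc costs.

Restrict $y$ to the affine hull of the feasible set, and remove the common kernel of the matrices $\Lambda(y)$. The formulation is then strictly feasible. By (1) and semidefinite duality, $T\ge0$ induces $X^*$ if and only if there are $y^*$ and $P\succeq0$ with $\Lambda(y^*)\succeq0$, $X(y^*)=X^*$ and, identically in $y$,

$$\langle F(X^*),\bar X(y)-\bar X(y^*)\rangle+\langle T,X(y)-X^*\rangle=\langle P,\Lambda(y)\rangle .$$

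This identity is a finite system of linear equations in $(T,y^*,P)$, and the revenue is linear in $T$. □

## 6. Conclusion

The moment set of [5] does reduce the continuous multiclass problem to finite dimension. For piecewise analytic densities and acyclic networks of bounded treewidth, it has compact formulations of the kinds considered here exactly when the Lorenz function is semialgebraic.

Our bounds concern the size of exact formulations, and not running time or approximation. The lower bounds apply to descriptions of $\bar\Omega$ itself, which serve all delay and toll vectors at once. They do not exclude smaller formulations tailored to a single delay vector, and on parallel arcs such formulations exist because the order of the arcs is then known. We have not treated users who differ in two or more parameters, where the one-dimensional argument of Lemma 2.1 is no longer available.
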